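# SHARP HELLINGER BOUNDS FOR THE CUSUM PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baron and Malov bounded the exponential moment of the cumulative-sum (CUSUM) process, and its false alarm probability, through the total variation distance between the default and disturbed distributions. We find the best possible bounds in terms of the Hellinger distance $H$. For i.i.d. data from the default distribution and mutually absolutely continuous distributions, the exponential moment at time $n$ lies between $1+nH^2$ and its value for a Brownian motion. The mean time to a false alarm at threshold $h$ is at least $(e^h-h-1)/(4H^2)$. These bounds are sharp for every value of $nH^2$ and every $h$, respectively. The lowest threshold that keeps the false alarm probability within a fixed $\alpha$ in all such problems with $nH^2\le x$ is $\log(4x/|\log(1-\alpha)|)+o(1)$, as $x\to\infty$. For dependent data and arbitrary stopping times, we find the best constant in the maximal inequality at every threshold. For high thresholds, dependence replaces the factor $4$ by $2e$.

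## 1. Introduction

Random increments $Y_1,Y_2,\ldots$ generate the CUSUM process and its running maximum,
$$
W_0=0,\qquad W_n=(W_{n-1}+Y_n)^+,\qquad \Lambda_n=\max_{[0,n]}W_t .
$$
Lindley [11] used this recursion for waiting times in a queue. Page [15] applied it to the log-likelihood ratios $Y_i=\log (dG/dF)(X_i)$ and declared a change from $F$ to $G$ at the time $T_h=\inf\{n:W_n\ge h\}$. Optimality of this rule was established by Lorden [12] and Moustakides [13].

Except in Section 5, the observations $X_i$ are i.i.d. with distribution $F$, and $F\ne G$ are mutually absolutely continuous. Equivalently, the $Y_i$ are independent copies of a real variable $Y\not\equiv0$ with $\mathbb Ee^Y=1$. Every alarm is then false. The total variation and Hellinger distances between $F$ and $G$ are given by
$$
D=\mathbb E(1-e^Y)^+,\qquad H^2=1-\mathbb Ee^{Y/2}=\tfrac12\mathbb E(1-e^{Y/2})^2 .
$$

Baron and Malov [1] studied the exponential moment $M_n=\mathbb Ee^{W_n}$ and its linear growth. Their Theorem 4.1 and Section 7.4 give
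$$
M_n\le 1+nD,\qquad \mathbb P\{\Lambda_T\ge h\}\le e^{-h}(1+D\,\mathbb ET) \tag{1.1}
$$
for stopping times $T$. This leads to the detection threshold $\log((1+nD)/\alpha)$.

The slope $a=\lim M_n/n$ is known in extreme value theory as a generalized Pickands constant [2]. Dębicki and Hashorva [3, Theorem 3.1] proved $a\ge(2-H^{-2})^+$, which is informative when $H^2>1/2$. For the mean time to a false alarm, the classical tools are Lorden's bound $\mathbb ET_h\ge e^h$ and the Wald approximation $(e^h-h-1)/|\mathbb EY|$; see Khan [10] and Siegmund [16].

Here we determine how far (1.1) can be improved when the change is measured by $H$. Our first result is
$$
1+nH^2\le M_n\le \mathcal B(nH^2),\qquad
\mathcal B(x)=(1+2x)(1+\operatorname{erf}\sqrt x)+2\sqrt{x/\pi}\,e^{-x}. \tag{1.2}
$$
The function $\mathcal B$ is the exponential moment of a Brownian CUSUM, and neither side of (1.2) can be improved at any value of $nH^2$. In particular, $H^2\le a\le4H^2$. For a small normal shift $\delta$, $D$ has order $\delta$ and $H^2$ has order $\delta^2$, so (1.1) overstates the slope by an unbounded factor.

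Our second result is
$$
\mathbb P\{\Lambda_T\ge h\}\le\frac{4H^2\,\mathbb ET}{e^h-h-1},
$$
with the best constant for each $h$ over all pairs $(F,G)$ and all stopping times. For nonrandom $T$, we obtain the lowest universal threshold asymptotically.

The proof of (1.1) bounds the compensator of $e^{W_n}$ one step at a time, a method that applies to dependent data as well. Our third result shows that no bound valid for dependent data can have the constant $4$. We find the optimal constant in that setting and construct Markov examples that approach it.

The remaining sections are arranged as follows. Section 2 reduces the study of $M_n$ to total variation distances and gives the lower bound. Section 3 completes the proof of (1.2). Maximal inequalities and the optimal threshold are derived in Section 4, and dependent observations are treated in Section 5. Section 6 contains applications. An inequality for the exponential integral is proved in the Appendix.

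## 2. Spitzer's identity and the lower bound for exponential moments

In this section, $M_n$ is written as a monotone functional of one measure. Both bounds in (1.2) will follow from estimates of that measure.

Let $S_k=Y_1+\dots+Y_k$, $\rho=1-H^2$, and $D_k=\mathbb E(1-e^{S_k})^+$. Thus $D_k$ is the total variation distance between samples of size $k$ from $F$ and $G$. It is non-decreasing in $k$ by Jensen's inequality, and it satisfies the standard bounds
$$
1-\rho^k\le D_k\le\sqrt{1-\rho^{2k}}\le H\sqrt{2k}. \tag{2.1}
$$
The first follows from $\min(1,e^{S_k})\le e^{S_k/2}$. The second is the Cauchy–Schwarz inequality for $2D_k=\mathbb E|1-e^{S_k/2}|(1+e^{S_k/2})$.

The variable $W_n$ is distributed as $\max_{[0,n]}S_k$, and $\mathbb Ee^{S_k^+}=1+D_k$. Spitzer's identity [17], in the form used in [1, (2.4)], therefore reads
$$
\sum_{n\ge0}t^nM_n=\exp\Bigl[\sum_{k\ge1}\frac{t^k}{k}\mathbb Ee^{S_k^+}\Bigr]
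=\frac1{1-t}\exp\Bigl[\sum_{k\ge1}\frac{t^k}{k}D_k\Bigr]. \tag{2.2}
$$
Let $\nu$ be the measure with mass $D_k/k$ at each integer $k\ge1$. In terms of its convolution powers,
$$
M_n=\sum_{j\ge0}\frac{\nu^{*j}[0,n]}{j!}. \tag{2.3}
$$
The Brownian counterpart of $\nu$ is $\mu(dx)=x^{-1}\operatorname{erf}(\sqrt x)\,dx$ on $(0,\infty)$. Put $A(x)=\mu[0,x]$.

**Lemma 2.1.** *(i) $M_n\ge1+nH^2$ for all $n$.*

*(ii) $\sum_{j\ge0}\mu^{*j}[0,x]/j!=\mathcal B(x)\le2+4x$ for all $x\ge0$.*

*(iii) If $\nu[0,n]\le A(nH^2)$ for all $n\ge1$, then $M_n\le\mathcal B(nH^2)$ for all $n$.*

*Proof.* (i) Replacing each $D_k$ by $1-\rho^k$ cannot increase any coefficient in (2.2). The resulting function is $(1-\rho t)/(1-t)^2$, whose coefficients are $1+nH^2$.

(ii) The Laplace transform of $\operatorname{erf}\sqrt x$ is $1/(p\sqrt{1+p})$. Integration in $p$ gives
$$
\exp\int e^{-px}\mu(dx)=\frac{(1+\sqrt{1+p})^2}{p}
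=1+\frac2p+\frac2{p\sqrt{1+p}}+\frac2{\sqrt{1+p}} .
$$
This is the transform of a unit mass at zero plus the density
$$
2+2\operatorname{erf}\sqrt x+2e^{-x}/\sqrt{\pi x}=\mathcal B'(x).
$$
Since $\mathcal B(0)=1$, the identity follows. The normal tail bound $1-\operatorname{erf}\sqrt x\le e^{-x}/\sqrt{\pi x}$ shows that $\mathcal B(x)-4x$ increases, and its limit is $2$.

(iii) The measure $\nu$ is supported on positive integers, so the assumption gives $\nu[0,y]\le A(yH^2)$ for all real $y\ge0$. Convolution with a positive measure $\sigma$ on $[0,\infty)$ preserves such an ordering, because $(\sigma*\nu)[0,y]=\int\nu[0,y-u]\,\sigma(du)$. Replace the factors of $\nu^{*j}$ in (2.3) one at a time and apply (ii). ∎

## 3. The Brownian upper bound for exponential moments

It remains to verify the condition of Lemma 2.1(iii). We first make the comparison for a Poisson sample size, where it holds pointwise under a Fourier integral. The margin in this comparison then pays for the return to a fixed sample size.

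### 3.1. A Cauchy integral for total variation distances

Let $C(dv)=dv/(\pi(1+v^2))$ be the standard Cauchy distribution, and put
$$
\phi(v)=\mathbb Ee^{(1+iv)Y/2},\qquad z(v)=1-\phi(v),\qquad r(v)=H^2(1+v^2).
$$
Since $\min(1,e^y)=e^{y/2}e^{-|y|/2}=\int e^{(1+iv)y/2}C(dv)$, we have
$$
D_k=\int\bigl(1-\phi(v)^k\bigr)\,C(dv). \tag{3.1}
$$
Fourier integrals of this kind are a familiar way of evaluating Spitzer's series; see [16].

For a normal shift of $\delta$ standard deviations, $Y\sim N(-\delta^2/2,\delta^2)$. In this case $\phi(v)=e^{-\delta^2(1+v^2)/8}$ and $D_k=\operatorname{erf}\sqrt{k\delta^2/8}$, so (3.1) gives $\operatorname{erf}\sqrt x=\int(1-e^{-x(1+v^2)})C(dv)$. Hence
$$
A(nH^2)=\int\operatorname{Ein}(nr(v))\,C(dv),\qquad\text{where }\ \operatorname{Ein}(z)=\int_0^1\frac{1-e^{-uz}}u\,du. \tag{3.2}
$$

The next lemma locates $z(v)$ for an arbitrary pair $(F,G)$.

**Lemma 3.1.** *For every real $v$, $z(v)=Re^{i\theta}$ with $|\theta|<\pi/2$ and*
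$$
0<R\le\min\{r(v),2\}\,\frac{2+\cos\theta}3 .
$$

*Proof.* Let $L=e^Y$ and $s=(1+iv)/2$. Take expectations in Taylor's formula
$$
L^s=1+s(L-1)-s(1-s)\int_1^L(L-u)u^{s-2}du
$$
and substitute $u=e^y$. This gives
$$
z(v)=\frac{1+v^2}4\int_{\mathbb R}e^{ivy/2}p(y)\,dy,\qquad
p(y)=\begin{cases}e^{-y/2}\,\mathbb E(L-e^y)^+,&y\ge0,\\ e^{y/2}\,\mathbb E(1-Le^{-y})^+,&y<0.\end{cases}
$$
The interchange of integrals is justified by $0\le p(y)\le e^{-|y|/2}$. Setting $v=0$ shows that $\int p=4H^2$.

The function $p$ is non-decreasing on the negative half-line and non-increasing on the positive one. By Khinchin's representation [7, sec. V.9], the density $p/(4H^2)$ is a mixture of uniform densities on intervals with an endpoint at zero. Therefore $z(v)/r(v)$ lies in the closed convex hull of the points $e^{i\vartheta}\sin\vartheta/\vartheta$, $\vartheta\in\mathbb R$.

Let $\mathcal K$ be the closed region bounded by the polar curve $\varrho(\vartheta)=(2+\cos\vartheta)/3$. It is convex, because the curvature of its boundary has the sign of
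$$
\varrho^2+2\varrho'^2-\varrho\varrho''=\tfrac23(1+\cos\vartheta)\ge0 .
$$
For $|\vartheta|\le\pi$, the point $e^{i\vartheta}\sin\vartheta/\vartheta$ belongs to $\mathcal K$ by the Cusa–Huygens inequality $\sin\vartheta/\vartheta\le\varrho(\vartheta)$. That inequality holds because $\vartheta-3\sin\vartheta/(2+\cos\vartheta)$ has derivative $(1-\cos\vartheta)^2/(2+\cos\vartheta)^2$. For $|\vartheta|>\pi$, the point has modulus below $1/3$ and also belongs to $\mathcal K$. Thus $z(v)/r(v)\in\mathcal K$.

Finally, $|1-z(v)|\le\rho<1$. This implies $|\theta|<\pi/2$ and $0<R\le2\cos\theta\le2(2+\cos\theta)/3$. ∎

Lemma 3.1 allows us to apply Lemma A.1 of the Appendix to $nz(v)$. The result is
$$
\operatorname{Re}\operatorname{Ein}(nz(v))\le\operatorname{Ein}\bigl(n\min\{r(v),2\}\bigr). \tag{3.3}
$$

### 3.2. From a Poisson to a fixed sample size

**Lemma 3.2.** *$\nu[0,n]\le A(nH^2)$ for every integer $n\ge1$.*

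*Proof.* Let $N$ be Poisson with mean $n$. By (3.1) and the expansion $e^{-uz}=e^{-u}\sum_ku^k\phi^k/k!$,
$$
\Pi_n:=\int\operatorname{Re}\operatorname{Ein}(nz(v))\,C(dv)
=\int_0^n\sum_{k\ge1}e^{-u}\frac{u^{k}}{k!}D_k\,\frac{du}u
=\sum_{k\ge1}\frac{D_k}k\,\mathbb P\{N\ge k\}.
$$
Tonelli's theorem applies because $\operatorname{Re}(1-e^{-uz})\ge0$. The last equality, with $D_k$ replaced by $1$, also gives $\sum_k\mathbb P\{N\ge k\}/k=\operatorname{Ein}(n)$.

Since $D_k$ is non-decreasing,
$$
\nu[0,n]-\Pi_n=\sum_{k\le n}\frac{D_k}k\mathbb P\{N<k\}-\sum_{k>n}\frac{D_k}k\mathbb P\{N\ge k\}
\le D_n\Bigl(\sum_{k\le n}\frac1k-\operatorname{Ein}(n)\Bigr).
$$
Let $\gamma$ be Euler's constant. The harmonic sum is at most $\gamma+\log n+1/(2n)$, and $\operatorname{Ein}(n)\ge\gamma+\log n$ by (A.1). Using (2.1), we obtain
$$
\nu[0,n]-\Pi_n\le\frac{D_n}{2n}\le\frac H{\sqrt2}. \tag{3.4}
$$

On the other hand, (3.2) and (3.3) yield
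$$
A(nH^2)-\Pi_n\ge\int_{\{r>2\}}\bigl[\operatorname{Ein}(nr)-\operatorname{Ein}(2n)\bigr]dC\ge(1-e^{-2})\int\log^+\frac r2\,dC .
$$
Substitute $|v|=\cot\vartheta$, and let $\vartheta_0=\arcsin(H/\sqrt2)$. Integration by parts and the bound $\vartheta\cot\vartheta\ge\cos\vartheta$ give
$$
\int\log^+\frac r2\,dC=\frac4\pi\int_0^{\vartheta_0}\log\frac{\sin\vartheta_0}{\sin\vartheta}\,d\vartheta
=\frac4\pi\int_0^{\vartheta_0}\vartheta\cot\vartheta\,d\vartheta\ge\frac4\pi\cdot\frac H{\sqrt2}.
$$
Because $4(1-e^{-2})/\pi>1$, we have $A(nH^2)-\Pi_n>H/\sqrt2$. Comparison with (3.4) proves the lemma. ∎

**Theorem 3.1 (Sharp bounds for exponential moments).** *For every pair $(F,G)$ and every $n$,*
$$
1+nH^2\le M_n\le\mathcal B(nH^2)\le2+4nH^2 .
$$
*For each $x>0$, the infimum and supremum of $M_n$ over all $(n,F,G)$ with $nH^2=x$ equal $1+x$ and $\mathcal B(x)$.*

*Proof.* The inequalities follow from Lemmas 2.1 and 3.2.

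For the infimum, fix $n>x$ and take the three-point distributions
$$
F=(p,\,q,\,1-p-q),\qquad G=(q,\,p,\,1-p-q),\qquad p>q>0. \tag{3.5}
$$
Here $H^2=(\sqrt p-\sqrt q)^2$ and $D=p-q$. Let $q\to0$ while keeping $H^2=x/n$. Then $D\to x/n$, and $M_n\to1+x$ by (1.1).

For the supremum, take normal shifts with $H^2=1-e^{-\delta^2/8}=x/n$ and let $n\to\infty$. For every $y>0$, convergence of Riemann sums gives
$$
\nu[0,ny/x]=\sum_{k\le ny/x}\frac1k\operatorname{erf}\sqrt{k\delta^2/8}\longrightarrow A(y).
$$
Since $\mu$ has no atoms, $\nu^{*j}[0,n]\to\mu^{*j}[0,x]$ for every $j$. Fatou's lemma in (2.3) yields $\liminf M_n\ge\mathcal B(x)$. ∎

In the normal example, we may take $S_k=Z(k\delta^2)$, where $Z$ is a Brownian motion with unit variance and drift $-1/2$. Since $n\delta^2\to8x$, dominated convergence identifies $\mathcal B(x)$ with $\mathbb E\exp\max_{[0,8x]}Z$.

Example (3.5) with $D$ held fixed has $H^2\to D$. Hence the bound $M_n\le 1+nD$ cannot be lowered using $n$ and $D$ alone, and a different measure of discrepancy is needed for any improvement.

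## 4. Maximal inequalities and the lowest universal threshold

In this section, we pass from exponential moments to false alarms. The link is a martingale whose compensator is linear with slope $a$.

### 4.1. Randomly stopped sequences

For $w\ge0$, let $\tau_w=\min\{k\ge1:w+S_k\le0\}$. This time is integrable, since $\mathbb P\{\tau_w>k\}\le e^{w/2}\rho^k$. Define
$$
a=\frac{\mathbb E(1-e^{S_{\tau_0}})}{\mathbb E\tau_0},\qquad b(w)=a\,\mathbb E\tau_w-\mathbb E\bigl(1-e^{w+S_{\tau_w}}\bigr),
$$
so that $b(0)=0$. The following lemma shows that this $a$ is the slope mentioned in the Introduction.

**Lemma 4.1.** *We have $-1\le b(w)\le w$ for all $w\ge0$, and $e^{W_n}-1-b(W_n)-an$ is a martingale starting at zero. Moreover, $M_n/n\to a$ and*
$$
H^2\le a\le\min\{4H^2,\ D,\ |\mathbb EY|\}.
$$

*Proof.* The bound $b\ge-1$ is immediate. For the upper bound, cut the random walk at its successive weak descending ladder epochs. The pieces are i.i.d., with durations distributed as $\tau_0$ and depths $\zeta_i\ge0$ distributed as $-S_{\tau_0}$.

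For $w>0$, let $K$ be the first index with $\zeta_1+\dots+\zeta_K\ge w$. Then $\tau_w$ is the total duration of the first $K$ pieces. Two applications of Wald's identity give
$$
a\,\mathbb E\tau_w=\mathbb EK\cdot\mathbb E(1-e^{-\zeta_1})=\mathbb E\sum_{i\le K}(1-e^{-\zeta_i}).
$$
Let $\chi=\zeta_1+\dots+\zeta_K-w=-(w+S_{\tau_w})$, so that $0\le\chi\le\zeta_K$. Use $1-e^{-\zeta_i}\le\zeta_i$ for $i<K$, and
$$
1-e^{-\zeta_K}\le(\zeta_K-\chi)+(1-e^{-\chi}).
$$
The sum is then at most $w+1-e^{-\chi}$, which proves $b(w)\le w$.

Put $Q(w)=\mathbb E(1-e^{w+Y})^+$. Conditioning on the first step and using $b(0)=0$ and $\mathbb Ee^Y=1$, we find
$$
b(w)=a-Q(w)+\mathbb Eb((w+Y)^+),\qquad \mathbb Ee^{(w+Y)^+}=e^w+Q(w).
$$
These two equations give the martingale property.

Doob's inequality for the martingale $e^{S_k}$ gives $\mathbb P\{W_n\ge y\}\le e^{-y}$, so $\mathbb EW_n\le1$. Hence $M_n=an+1+\mathbb Eb(W_n)$ lies between $an$ and $an+2$. The bounds on $a$ in terms of $H^2$ and $D$ now follow from Theorem 3.1 and (1.1). Finally, $a\le\mathbb E\zeta_1/\mathbb E\tau_0=|\mathbb EY|$ by Wald's identity whenever $\mathbb EY$ is finite. ∎

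**Theorem 4.1 (Sharp maximal inequality).** *For every $h>0$ and every stopping time $T$,*
$$
\mathbb P\{\Lambda_T\ge h\}\le\frac{a\,\mathbb ET}{e^h-h-1}\le\frac{4H^2\,\mathbb ET}{e^h-h-1}. \tag{4.1}
$$
*For every $h>0$,*
$$
\inf_{F,G}\ H^2\,\mathbb ET_h=\frac{e^h-h-1}4 . \tag{4.2}
$$
*In particular, the constant $4$ in (4.1) cannot be reduced for any $h$.*

*Proof.* Stop the martingale of Lemma 4.1 at $T'=T\wedge T_h\wedge n$. Since $b(w)\le w$,
$$
(e^h-h-1)\,\mathbb P\{T_h\le T\wedge n\}\le\mathbb E\bigl(e^{W_{T'}}-W_{T'}-1\bigr)\le a\,\mathbb ET .
$$
Letting $n\to\infty$ proves (4.1). The time $T_h$ is finite almost surely because $\mathbb P\{Y>0\}>0$. Taking $T=T_h$ gives the lower bound in (4.2).

For the matching example, let $\delta=h/m$ with integer $m$, and let $Y=\pm\delta$ with $\mathbb P\{Y=\delta\}=1/(1+e^\delta)$. Then $\mathbb Ee^Y=1$ and $\mathbb EY=-\delta\tanh(\delta/2)$. Also, $\zeta_1\in\{0,\delta\}$, $S_{\tau_h}=-h$, and $W_{T_h}=h$. Wald's identity and direct calculation give
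$$
a=(1-e^{-\delta})\tanh\frac\delta2,\qquad b(h)=h\,\frac{1-e^{-\delta}}\delta,\qquad H^2=1-\frac1{\cosh(\delta/2)} .
$$
The process $W$ is bounded up to $T_h$, so optional stopping yields $a\,\mathbb ET_h=e^h-1-b(h)$. As $m\to\infty$, we have $a/H^2\to4$ and $b(h)\to h$, which proves (4.2). ∎

### 4.2. Fixed sample sizes

The example above uses a random stopping time. For nonrandom sample sizes, let $h^*(x,\alpha)$ be the infimum of the thresholds $h$ such that $\mathbb P\{\Lambda_n\ge h\}\le\alpha$ for all $(n,F,G)$ with $nH^2\le x$.

**Theorem 4.2 (The lowest universal threshold).** *For $x>0$ and $\alpha\in(0,1)$, we have $h^*(x,\alpha)\le\log(\mathcal B(x)/\alpha)$. For fixed $\alpha$, as $x\to\infty$,*
$$
h^*(x,\alpha)=\log\frac{4x}{|\log(1-\alpha)|}+o(1).
$$

*Proof.* The first statement combines Theorem 3.1 with Doob's inequality $\mathbb P\{\Lambda_n\ge h\}\le e^{-h}M_n$; see [1, (4.4)]. For the second, put $h=\log(4x/\beta)$ with fixed $\beta>0$.

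(i) Let $\beta<|\log(1-\alpha)|$. Choose an integer $J>\beta$ with $(1-\beta/J)^J>1-\alpha$. Split $\{0,\ldots,n-1\}$ into at most $J$ blocks of consecutive integers, each with at most $\lceil n/J\rceil$ elements. Let $E_j$ be the event that $S_l-S_i\ge h$ for some $i$ in block $j$ and some $l\in[i,n]$. The union of these events is $\{\Lambda_n\ge h\}$.

For the block $\{0,\ldots,m\}$, the process $\max_{i\le l\wedge m}e^{S_l-S_i}$ is a submartingale in $l$ with terminal mean $M_m$. Here $m\le n/J$. Doob's inequality, applied after a time shift for the other blocks, gives $\mathbb P(E_j)\le e^{-h}(2+4x/J)$.

The complements of the $E_j$ are decreasing events in independent variables. Harris's inequality [6, 8] states that the probability of an intersection of such events is at least the product of their probabilities. Thus, for large $x$ and uniformly over $nH^2\le x$,
$$
\mathbb P\{\Lambda_n<h\}\ge\Bigl(1-\frac\beta J-\frac\beta{2x}\Bigr)^J>1-\alpha .
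$$
Hence $h^*\le h$.

(ii) Let $\beta>|\log(1-\alpha)|$, and let $\Theta_h$ be the first time when $Z(s)-\min_{[0,s]}Z$ reaches $h$. Taylor's formula [18] states that
$$
\mathbb Ee^{-q\Theta_h}=\frac{\kappa e^{-h/2}}{\kappa\cosh\kappa h-\frac12\sinh\kappa h},\qquad\kappa=\sqrt{\tfrac14+2q}.
$$
For $q=pe^{-h}/2$ and $h\to\infty$, we have $\kappa-\frac12\sim pe^{-h}$, and the right-hand side tends to $1/(1+p)$. So $e^{-h}\Theta_h/2$ is asymptotically standard exponential, and
$$
\mathbb P\{\Theta_h\le8x\}\to1-e^{-\beta}>\alpha .
$$

Fix $x$ so large that this probability exceeds $\alpha$. For the normal example of Theorem 3.1, embedded in $Z$, $\Lambda_n$ converges almost surely to the maximum of $Z(s)-\min_{[0,s]}Z$ over $[0,8x]$. Every threshold below $h$ therefore has false alarm probability above $\alpha$ for large $n$. Hence $h^*\ge h$. ∎

## 5. Dependent observations and the constant $2e$

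We now drop the i.i.d. assumption. Let the $Y_k$ be real variables adapted to a filtration $\{\mathcal F_k\}$, and put $L_k=e^{Y_k}$ and $U_k=e^{W_k}$. Assume only that $\mathbb E(L_k\mid\mathcal F_{k-1})=1$, as is the case for conditional likelihood ratios of equivalent distributions. The conditional Hellinger distances are given by
$$
H_k^2=\tfrac12\mathbb E\bigl((1-\sqrt{L_k})^2\mid\mathcal F_{k-1}\bigr).
$$

**Remark 5.1.** Independence alone preserves the constant $4$. For independent increments, reversing their order gives $\mathbb P\{U_k\ge u\}\le1/u$, so $y_k=\mathbb E\sqrt{U_k}\le2$. Also,
$$
y_k-(1-H_k^2)y_{k-1}=\mathbb E\bigl(1-\sqrt{U_{k-1}L_k}\bigr)^+\ge\tfrac12\mathbb E(1-U_{k-1}L_k)^+=\tfrac12(\mathbb EU_k-\mathbb EU_{k-1}).
$$
Summation yields $\mathbb Ee^{W_n}\le3+4\sum_{k\le n}H_k^2$. We do not know whether the bound $\mathcal B(\sum_{k\le n}H_k^2)$ holds in this case.

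For dependent increments, we use Burkholder's method of special functions [14]. Dubins and Schwarz [4] solved related extremal problems under a variance constraint.

Write each $u\ge1$ as $u=e^c/(1-c)$ with $c\in[0,1)$, and define
$$
\Psi(u)=\frac{c^2}{1-c}\quad\text{for }u\ge1,\qquad\Psi(u)=0\quad\text{for }0<u\le1 .
$$
Then $\Psi'(u)=ce^{-c}$ for $u\ge1$, so $\Psi$ is convex and continuously differentiable. The function $u-e\Psi(u)=(e^c-ec^2)/(1-c)$ increases on $[1,\infty)$ and tends to $e$. Hence
$$
1\le u-e\Psi(u)\le e\quad\text{for }u\ge1. \tag{5.1}
$$

**Lemma 5.1.** *For $u=e^c/(1-c)\ge1$ and $\ell>0$,*
$$
0\le\Psi(u\ell)-\Psi(u)-u\Psi'(u)(\ell-1)\le(1-\sqrt\ell)^2. \tag{5.2}
$$
*The second inequality is an equality for $\ell=(1-c)^2$.*

*Proof.* The first inequality is convexity. Put $y=u\ell$. Since $\Psi(u)-u\Psi'(u)=-c$, the second inequality rearranges to
$$
\Psi(y)\le\bigl(\sqrt{ye^{-c}}-\sqrt{1-c}\bigr)^2 .
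$$
This is clear for $y\le1$. Both sides vanish for $\ell=(1-c)^2$, when $y=(1-c)e^c\le1$. For $y=e^d/(1-d)>1$, the inequality follows from
$$
\sqrt{1-d}\,\bigl(\sqrt{ye^{-c}}-\sqrt{1-c}\bigr)=e^{(d-c)/2}-\sqrt{(1-c)(1-d)}
\ge\Bigl(1+\frac{d-c}2\Bigr)-\Bigl(1-\frac{c+d}2\Bigr)=d .\qquad∎
$$

**Theorem 5.1 (Sharp bounds for dependent data).** *Assume $\mathbb E(L_k\mid\mathcal F_{k-1})=1$ for all $k$. For every $h>0$, stopping time $T$, and $n\ge1$,*
$$
\mathbb P\{\Lambda_T\ge h\}\le\frac2{\Psi(e^h)}\,\mathbb E\sum_{k\le T}H_k^2,\qquad
\mathbb Ee^{W_n}\le e+2e\,\mathbb E\sum_{k\le n}H_k^2. \tag{5.3}
$$
*The constant $2/\Psi(e^h)$ is best possible for each $h$. For every $\theta<2e$ and all sufficiently small $\varepsilon>0$, there is an example with $H_k^2\le\varepsilon$ for all $k$ and $\mathbb Ee^{W_n}\ge\theta n\varepsilon$ for all $n$.*

*Proof.* (i) We have $\Psi(U_k)=\Psi(U_{k-1}L_k)$. By Lemma 5.1, $\Psi(U_n)-2\sum_{k\le n}H_k^2$ is a supermartingale starting at zero. Stopping at $T\wedge T_h\wedge n$ and letting $n\to\infty$ proves the first inequality. The second follows from (5.1).

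(ii) To construct the example, fix $\eta\in(0,1)$. Both $\Psi(u)$ and $(\sqrt u-1)^2$ are asymptotic to $c^2$ as $u\downarrow1$. We can therefore choose $u_0\in(1,1+\eta)$ with
$$
\Psi(u_0)\ge(1-\eta)(\sqrt{u_0}-1)^2 .
$$
Given $U_{k-1}=u$, put $\ell=u_0$ if $u=1$, and $\ell=(1-c)^2$ if $u=e^c/(1-c)\ge u_0$. Let
$$
L_k=\begin{cases}\ell&\text{with probability }q=2(1-\eta)\varepsilon/(1-\sqrt\ell)^2,\\ (1-q\ell)/(1-q)&\text{otherwise.}\end{cases}
$$
The conditional mean of $L_k$ is $1$. From state $1$, the chain $U$ stays at $1$ or moves to $u_0$. From a state $u\ge u_0$, it moves upward or returns to $1$. Thus the rule covers all reachable states.

The quantity $(1-\sqrt\ell)^2$ is bounded away from zero. Hence $q=O(\varepsilon)$, and the second value of $L_k$ is $1+O(\varepsilon)$, uniformly in $u$. For small $\varepsilon$, it follows that
$$
0<L_k\le1+\eta,\qquad H_k^2=(1-\eta)\varepsilon+O(\varepsilon^2)\le\varepsilon .
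$$

The middle expression in (5.2) is nonnegative for both values of $L_k$. For the value $\ell$, it is at least $(1-\eta)(1-\sqrt\ell)^2$, by the choice of $u_0$ and the equality case of Lemma 5.1. Therefore
$$
\mathbb E\bigl(\Psi(U_k)-\Psi(U_{k-1})\mid\mathcal F_{k-1}\bigr)\ge2(1-\eta)^2\varepsilon .
$$
By (5.1), $\mathbb Ee^{W_n}\ge2e(1-\eta)^2n\varepsilon$.

Stopping at $T_h\wedge n$ gives $2(1-\eta)^2\varepsilon\,\mathbb E(T_h\wedge n)\le\Psi((1+\eta)e^h)$. So $T_h$ is finite almost surely, and
$$
\mathbb P\{\Lambda_{T_h}\ge h\}=1,\qquad\mathbb E\sum_{k\le T_h}H_k^2\le\frac{\Psi((1+\eta)e^h)}{2(1-\eta)^2}.
$$
Letting $\eta\to0$ proves both optimality statements. ∎

Dependence strictly increases the best constant at every threshold. Indeed, $u-\log u-1-2\Psi(u)$ vanishes at $u=1$ and has derivative $1-(1+c)e^{-c}>0$ for $u>1$. Hence
$$
\frac2{\Psi(e^h)}>\frac4{e^h-h-1}\quad\text{for all }h>0 .
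$$
As $h\to\infty$, the two sides are asymptotic to $2e\cdot e^{-h}$ and $4e^{-h}$.

## 6. Practical applications

We return to independent and identically distributed increments.

### 6.1. Comparison of thresholds

The likelihood ratio test for a transient change rejects when $\Lambda_n\ge h$ [1, sec. 7.2]. By Theorems 4.1 and 4.2, its level is at most $\alpha$ for each of the positive thresholds $h_1,h_2$ defined by
$$
h_1=\log\frac{\mathcal B(nH^2)}\alpha,\qquad e^{h_2}-h_2-1=\frac{4nH^2}\alpha .
$$
The table compares them with the two closed-form thresholds of [1], for a normal shift $\delta$ with $n=1000$ and $\alpha=0.05$.

| $\delta$ | $\log\frac{n+1}\alpha$ | $\log\frac{1+nD}\alpha$ | $h_1$ | $h_2$ |
|---|---|---|---|---|
| 0.01 | 9.90 | 4.60 | 3.24 | 1.15 |
| 0.1 | 9.90 | 6.71 | 4.94 | 4.66 |
| 0.5 | 9.90 | 8.29 | 7.82 | 7.81 |
| 1.0 | 9.90 | 8.95 | 9.15 | 9.15 |

The gain occurs for small and moderate changes. For large changes $D$ can be smaller than $4H^2$, as in the last row. Theorem 4.1 permits replacing $4H^2$ by $D$, or by $a$ itself, in the equation for $h_2$.

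Theorem 4.2 limits any further gain from $nH^2$ alone. At $\alpha=0.05$, no valid threshold depending only on $nH^2$ can be lower than $h_1$ by more than $0.026+o(1)$, as $nH^2\to\infty$.

### 6.2. Pickands constants of Lévy processes

Let $\xi$ be a Lévy process with $\mathbb Ee^{\xi(t)}=1$ and $\mathbb Ee^{\xi(t)/2}=e^{-\lambda t}$, where $\lambda>0$. Its generalized Pickands constant is
$$
\mathcal H=\lim_{t\to\infty}t^{-1}\,\mathbb E\sup_{[0,t]}e^{\xi}.
$$
It governs the maxima of the associated max-stable process [2]. Engelke and Kabluchko [5] computed it when $\xi$ has no positive jumps, and its discrete version appears in the work of Kabluchko and Wang [9] on increments of random walks. For general $\xi$, Dębicki and Hashorva [3, (3.11)] obtained $\mathcal H\ge\lambda/4$.

**Corollary 6.1.** *For every such process and every $t>0$,*
$$
1+\lambda t\le\mathbb E\sup_{[0,t]}e^{\xi}\le\mathcal B(\lambda t).
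$$
*Consequently $\lambda\le\mathcal H\le4\lambda$, and both constants are best possible.*

*Proof.* Apply Theorem 3.1 to the increments of $\xi$ over $n=2^m$ equal subintervals of $[0,t]$. Then $nH^2=n(1-e^{-\lambda t/n})\to\lambda t$, and monotone convergence gives the bounds.

Brownian motion attains the upper bound. For the lower one, take a compound Poisson process of unit rate whose jumps are the log-likelihood ratios of (3.5). It has $\lambda=H^2$, and $\mathcal H\le D$ by (1.1). Finally, $D/H^2\to1$ as $q\to0$. ∎

## Appendix A: An inequality for the exponential integral

We use the classical identity, valid for $\operatorname{Re}z>0$,
$$
\operatorname{Ein}(z)=\gamma+\log z+e^{-z}\int_0^\infty\frac{e^{-u}}{z+u}\,du. \tag{A.1}
$$

**Lemma A.1.** *If $|\theta|<\pi/2$ and $0<R\le r(2+\cos\theta)/3$, then $\operatorname{Re}\operatorname{Ein}(Re^{i\theta})\le\operatorname{Ein}(r)$.*

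*Proof.* By conjugation, assume $\theta\ge0$. If $R\sin\theta\le\pi$, then for $0\le\vartheta\le\theta$,
$$
\frac\partial{\partial\vartheta}\operatorname{Re}\operatorname{Ein}(Re^{i\vartheta})=-e^{-R\cos\vartheta}\sin(R\sin\vartheta)\le0 .
$$
Hence $\operatorname{Re}\operatorname{Ein}(Re^{i\theta})\le\operatorname{Ein}(R)\le\operatorname{Ein}(r)$.

Now let $R\sin\theta>\pi$ and $z=Re^{i\theta}$. Since $|z+u|\ge R$ for $u\ge0$, the last term of (A.1) has modulus at most
$$
\frac{e^{-R\cos\theta}}R\le\frac{\sin\theta}\pi e^{-\pi\cot\theta}\le\frac{\sin^2\theta}{\pi(\sin\theta+\pi\cos\theta)}\le\frac{1-\cos\theta}3 .
$$
We used $e^{-y}\le1/(1+y)$ and $\sin\theta+\pi\cos\theta\ge1+\cos\theta$. Moreover,
$$
\frac{1-\cos\theta}3\le\log\frac3{2+\cos\theta}\le\log\frac rR .
$$
Applying (A.1) at $z$ and at $r$ gives $\operatorname{Re}\operatorname{Ein}(z)\le\gamma+\log r\le\operatorname{Ein}(r)$. ∎
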